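# A convergence threshold for the Parameter-Less Self-Organizing Map in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Parameter-Less Self-Organizing Map (PLSOM) of Berglund and Sitte takes its learning rate and neighbourhood size from the current error instead of from an annealing scheme. We show that this feedback alone can make the map converge, in any dimension, on any lattice and from any initial weights. We take the minimum neighbourhood size to be zero and draw inputs independently from a finite data set that is well sampled, meaning that at an explicit scale it has at most one small isolated cluster. The weights then converge almost surely if and only if there are at least as many nodes as data points. The limit fits the data exactly, and the algorithm generates a learning rate of order $1/t$ unless it reaches an exact fit in finite time. For inputs filling a bounded connected manifold of dimension at least two, we prove that the map almost surely approaches every placement of its nodes on the manifold, ordered or not, infinitely often. We also bound forgetting under arbitrary presentation orders once the errors are small, and show that the convergence theorem fails if either the sampling condition or the zero minimum size is dropped.

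## 1 Introduction

The Self-Organizing Map (SOM) [12] is made to settle by lowering its learning rate according to a timetable. Berglund and Sitte [3] proposed letting the fitting error do this work. Their PLSOM behaved well in experiments, but they observed that it keeps moving, and listed this lack of convergence as a drawback. Their ordering argument concerns three nodes and scalar inputs, and they left larger networks and higher dimensions open.

This leaves the premise of the algorithm unexamined. Can error feedback really take the place of annealing? The learning rate vanishes only if the error does, so nodes that never win must somehow be brought to the inputs that need them. Their only means of transport is the neighbourhood interaction, which also pulls useful nodes away from their inputs.

We show that on well-sampled finite data, with minimum neighbourhood size zero, this conflict is almost surely resolved. The PLSOM finds an exact fit whenever one exists, even if it has no node to spare, and then anneals itself.

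### 1.1 Previous works

For the ordinary SOM with a chain of nodes and scalar inputs, ordering and convergence were proved by Cottrell and Fort [5], and in greater generality in [4, 2]. The almost sure convergence results assume a learning rate prescribed to satisfy the Robbins–Monro conditions [15].

Much less is known in higher dimensions; see the survey [6]. Flanagan [7] showed that coordinate-ordered states are reached with positive probability. Fort and Pagès [9] showed that the eight-neighbour map leaves them with positive probability. Sadeghi [17] studied convergence in distribution. The survey records the expectation that the multidimensional SOM can go from any state to any other, which is known when only the winner is updated. For finite data the SOM has a local potential, but its singularities have prevented a complete analysis [6, Section 6]. Almost sure convergence to a set of critical points is known for a penalised winner-only algorithm with prescribed step sizes [8].

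Other variants with error-driven or saturating plasticity, such as [16, 18], have been studied experimentally. We know of no earlier convergence theorem for the PLSOM.

Our proofs use two familiar ideas. Almost sure statements are deduced from the existence of suitable input sequences, as in [5, 4] and [14, Chapter 7], which we phrase in terms of viable sets [1]. Data points are added through greedily built nets, as in [10]. The main new step is the recruitment of an unused node without loss of the used ones (Lemma 3).

### 1.2 Overview

Section 2 defines the algorithm and the sampling condition. Section 3 states the results, Section 4 explains the mechanism, and Section 5 gives examples. Sections 6 and 7 contain the discussion and the conclusion. The proofs are in Appendix A.

## 2 Algorithm

### 2.1 The PLSOM algorithm

There are $n\ge2$ nodes. The lattice distance $d$ may be any metric with $d(i,j)\ge1$ for $i\ne j$. The inputs are independent and identically distributed, with compact support $S\subset\mathbb R^D$. Let $K$ be a compact convex set containing $S$ and the initial weights, and let $\Delta$ be its diameter.

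The *error* of a point $x$ is $e(x)=\min_i|x-w_i|$, and a node attaining the minimum is a *winner*. Ties may be broken by any rule that does not look at future inputs. On input $x$ with winner $c$, the PLSOM sets

$$
r\leftarrow\max(r,e(x)),\qquad \epsilon=\frac{e(x)}{r},\qquad
w_i\leftarrow w_i+\epsilon\exp\!\Big(-\frac{d(i,c)^2}{\Theta(\epsilon)^2}\Big)(x-w_i).\tag{1}
$$

Nothing moves if $\epsilon=0$. The weights always remain in $K$.

The *normaliser* $r$ starts in $[r_0,\Delta]$, where $r_0>0$. In [3] it is initialised by the first error, so one may take $r_0$ to be the first nonzero error and count time from there.

Except in Theorem 4(a), the neighbourhood size $\Theta$ is continuous and satisfies, for some $\beta>0$,

$$
\beta\epsilon\le\Theta(\epsilon)\le2\beta\epsilon\qquad(0\le\epsilon\le1).\tag{2}
$$

All three rules in [3] satisfy (2) when their minimum size $\theta_{\min}$ is zero. This is the usual setting for the logarithmic rule given there.

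A map *fits* a set if every point of the set has error zero. A set is *$s$-separated* if its points are at least $s$ apart.

### 2.2 Well-sampled data

Fix a number

$$
\nu\ \ge\ \max\Big\{2,\ \min(n,|S|),\ \max_j\sum_{i\ne j}\exp\big(1-d(i,j)^2\big)\Big\}.
$$

For $m$ data points and a $k$-dimensional rectangular grid of any size, $\nu=m+3\cdot2^k$ will do.

A scale $s\in(0,r]$ is *fine for $r$* if

$$
100\,s\Big(1+\beta\sqrt{\ln(\nu\Delta/s)}\Big)\le r.\tag{3}
$$

All sufficiently small scales are fine. Condition (3) is preserved by decreasing $s$ or increasing $r$.

Let $N(s)$ be the largest number of nodes in a closed lattice ball of radius $2\beta\sqrt{\ln(8\Delta/s)}$ centred at a node. For finite $S$, join two points if they are at most $s$ apart, and call the connected components *$s$-clusters*.

We call $S$ **well sampled** if, for some $s$ that is fine for $r_0$, at most one $s$-cluster has $N(s)$ or fewer points.

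The gaps between clusters are unrestricted, as are the probabilities of the points.

## 3 Performance

### 3.1 Convergence

Write $\epsilon_x(t)=e(x)/\max(r,e(x))$ for the learning rate that $x$ would receive at time $t$.

**Theorem 1:** Let $S$ consist of $m$ points with probabilities $p_x>0$.

(a) If $n<m$, then almost surely the weights do not converge.

(b) If $n\ge m$ and $S$ is well sampled, then from every initial state the weights converge almost surely to a map that fits $S$. There is a stopping time $\tau$ after which $r$ is constant and $\sum_{x\in S}e(x)$ never increases. It satisfies $P(\tau>lT)\le(1-p)^l$ for all integers $l\ge1$, where $T$ and $p>0$ do not depend on the initial state.

(c) Under the assumptions of (b), almost surely each $x\in S$ satisfies either

$$
\epsilon_x(t)\sim\frac1{p_x\,t}\tag{4}
$$

or $\epsilon_x(t)\to0$ at least exponentially fast. Unless $S$ is fitted at a finite time, (4) holds for at least one $x$, and the learning rates actually used satisfy $\sum_t\epsilon(t)=\infty$ and $\sum_t\epsilon(t)^2<\infty$.

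The Robbins–Monro conditions are thus a consequence of the dynamics. The rate (4) is asymptotically the reciprocal of the number of times $x$ has been seen. This is the schedule of MacQueen's $k$-means algorithm [13], obtained without counters.

### 3.2 Plasticity and memory

Because the bound in Theorem 1(b) is uniform in the initial state, it applies afresh whenever the data are replaced by another well-sampled subset of $K$ with at most $n$ points. The length of the earlier training does not matter.

In the other direction, a map with small errors does not forget points that cease to be presented.

**Theorem 2:** Let $s$ be fine for the current normaliser $r$. Let $A\subset S$ be $s$-separated, with all errors on $A$ at most $a$, where $0<a\le s/8$. Put

$$
\sigma=\nu\Delta\exp\!\big(-(r/(4\beta a))^2\big).
$$

For every infinite sequence of inputs from $A$, the weights converge, and the limit fits each point presented infinitely often. No error on $A$ ever exceeds its initial value by more than $\sigma$. A node that never wins moves by at most $\sigma$ in total.

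### 3.3 Ordering in higher dimensions

The same method answers the question of [3] about larger networks and higher-dimensional inputs. No restriction on $\beta$ or $r_0$ is needed here.

**Theorem 3:** Suppose that $S$ is the closure of an infinite set $M$ that remains path-connected when any finite set is removed. For example, $M$ may be a bounded connected manifold of dimension at least two. Let $U\subset K^n$ be any relatively open set of maps that meets $S^n$.

Then the time to reach $U$ has a geometric tail, uniformly in the initial state. Almost surely, every point of $S^n$ is a limit point of the sequence of maps.

For instance, take a rectangular grid and an input density that is positive on a square. Call the map ordered if each coordinate of the weights increases strictly with the corresponding lattice index. Then the PLSOM almost surely becomes ordered, and it almost surely loses and regains its order infinitely often. The same holds for any notion of order for which both the ordered and the unordered maps contain an open set meeting $S^n$.

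### 3.4 Drawbacks

Neither (2) nor the sampling condition can be dropped from Theorem 1(b).

**Theorem 4:**

(a) Suppose that $\Theta\ge\theta_{\min}>0$ and that $S$ is finite with at least two points. Almost surely, the weights converge only if they fit $S$ at a finite time.

(b) Suppose that (2) holds, that $S=\{0,1\}$ and $K=[0,1]$, and that all weights start at $1/2$. If $\beta\ge50\max_{i,j}d(i,j)$, then the weights always lie within $1/5$ of each other, and almost surely they do not converge.

## 4 Analysis

Take $r=1$. An input with small error $b$ moves its winner by $b^2$. It moves every other node by at most $b\Delta\exp(-1/(2\beta b)^2)$, which is far smaller. Near an exact fit, each update therefore repairs more than it damages. This gives Theorem 2 and the rate (4).

The difficulty is to get near an exact fit. Suppose that a set $A$ is fitted and that a nearby point $x$ is not. Its winner is already in use, while the unused nodes may be far from the data and far from the winner in the lattice. Presenting $x$ pulls an unused node by a tiny amount, and may displace the used nodes much more. Repairing those displacements pulls the unused node in other directions.

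The error-dependent neighbourhood decides this contest. A repair has a much smaller error than $x$, and hence a much narrower neighbourhood. The further it is from the winner of $x$, the narrower that neighbourhood is. By the triangle inequality in the lattice, the pull of $x$ then exceeds the pull of the repairs at every unused node. Alternating $x$ with repairs draws the unused nodes towards $x$ while keeping $A$ fitted.

An unused node may pass close to a point of $A$ and take it over, which spoils this comparison. Lemma 3 uses a potential function that pays for these exchanges.

Large gaps are crossed by redundancy. Sending a node to a distant cluster seriously disturbs at most $N(s)$ nodes. Every cluster holding more nodes than that retains one, from which it can be rebuilt.

## 5 Applications

### 5.1 Large samples

Fix $\beta$, $r_0$, $K$ and the dimension $k$ of a rectangular grid. Draw the data set as $m$ independent points from an atomless distribution on $K$. Suppose that balls of radius $\rho\le1$ centred in its support have mass at least $c_0\rho^\alpha$, for some $c_0,\alpha>0$. This includes densities bounded below on finite unions of compact smooth manifolds of positive dimension.

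A small multiple $s$ of $1/\sqrt{\ln m}$ is fine, and then $N(s)=O((\ln\ln m)^{k/2})$. By a binomial tail bound, with probability tending to one every sample point has at least $c_0ms^\alpha/2$ others within distance $s$. The sample is then well sampled for all grid sizes at once, and the PLSOM converges on it exactly when $n\ge m$.

### 5.2 Large neighbourhoods

If $S$ is a single $s$-cluster, only (3) is needed. For an $L\times L$ array of equally spaced points in the unit square, with $r_0$ and $K$ fixed, this allows $\beta$ up to a constant times $L/\sqrt{\ln L}$ on an $L\times L$ grid.

### 5.3 Arbitrary data

Given any finite $S$ with at least two points, take $s=\operatorname{diam}S$. Translate the initial weights far from $S$. The first error and $\Delta$ grow at the same linear rate, so (3) eventually holds. Thus for any $\beta$ and any lattice with $n\ge m$, a sufficiently distant initialisation guarantees almost sure convergence.

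## 6 Discussion

The constants $T$ and $p$ come from a compactness argument and may be very poor. Like the classical ordering theorems, ours do not bound practical training times. We have not optimised the constant in (3).

Theorem 1 guarantees an exact fit, but does not say that the limit is ordered. Theorem 3 does not say what fraction of the time is spent in ordered states, and does not cover scalar inputs. Data with several small isolated clusters remain open in general, and we state a conjecture about them at the end of the appendix.

## 7 Conclusion

With minimum neighbourhood size zero, error feedback suffices to anneal the PLSOM on well-sampled finite data. The threshold is one node per data point, whatever the dimension, the initial weights or the frequencies of the points. For inputs filling a bounded connected manifold of dimension at least two, the same recruitment mechanism makes every configuration on the manifold recur.

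## Appendix A. Proofs

We first reduce the probabilistic statements to deterministic ones. We then prove the local estimate and the recruitment lemma, and finally the theorems.

For $r\in[r_0,\Delta]$, call a nonempty compact set $Z\subset K^n$ *viable at $r$* if, for every map in $Z$ and every $x\in S$, we have $e(x)\le r$ and some choice of winner in (1) produces a map in $Z$.

**Lemma 1:** Let $U\subset K^n$ be relatively open and meet every viable set. Then there are $T$ and $p>0$ such that, from every state, $U$ is reached within $T$ steps with probability at least $p$.

**Proof:** A state is a pair $\xi=(w,r)\in K^n\times[r_0,\Delta]$. Let $U_0=U\times[r_0,\Delta]$. Form $U_{l+1}$ by adding to $U_l$ each state for which some $x\in S$ leads into $U_l$ under every choice of winner.

For a fixed winner, (1) is continuous in $(\xi,x)$. Moreover, every winner at a pair sufficiently close to $(\xi,x)$ is a winner at $(\xi,x)$, and every neighbourhood of $x\in S$ has positive probability. By induction, $U_l$ is open, and on $U_l$ the probability of reaching $U$ within $l$ steps is locally bounded away from zero, for every tie-breaking rule.

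Let $Y$ be the complement of $\bigcup_lU_l$. It is compact. There are finitely many possible winners and the sets $U_l$ increase, so from a state in $Y$ every input has a successor in $Y$. Suppose that $Y$ is nonempty. Since $r$ never decreases, the states of $Y$ with maximal $r$ give a viable set that misses $U$, which is a contradiction. So $Y$ is empty, and compactness gives $T$ and $p$. ∎

### Conventions

In Lemmas 2–4 we rescale so that $r=1$. Then $\Delta\ge1$ and $\epsilon=e(x)$.

After a step with positive error, its winner is the unique nearest node to the input. Repeating the input changes the error from $b$ to $b-b^2$ at each step, so this node converges to the input. The other nodes move monotonically towards the input and converge as well. We call passage to this limit *serving* the input. A viable set is closed, so every input can be served within it, although we may not be free to choose the first winner.

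A *move* is a single step or a serving. The distance covered by the winner is its *travel*. The distance covered by any other node is its *drag*.

Put $\lambda(b)=\exp(-1/(2\beta b)^2)$. The function $\lambda(b)^{\delta^2}/b$ increases with $b$ as long as $\sqrt2\beta b\le\delta$. Consider a move with initial error $b>0$ and travel $\ell$, and a node at lattice distance $\delta\ge\sqrt2\beta b$ from the winner. Summing (1) over the steps of the move shows that

$$
\text{its drag is at most }\ \ell\,\Delta\,\lambda(b)^{\delta^2}/b.\tag{5}
$$

For a serving, $\ell=b$.

For a fine scale $s$, put $\omega=s/(\nu\Delta)$ and $q=\exp(-1/(\beta s)^2)$. By (3),

$$
s\le\tfrac1{100},\qquad \beta s\le\tfrac1{100},\qquad \omega\le s/2,\qquad q\le\omega^{10000}.
$$

In particular, (5) applies to every non-winner when $b\le2s$. We also have

$$
\lambda(b)\le\big(b/(\nu\Delta)\big)^{200}\qquad(0<b\le2s).\tag{6}
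$$

Indeed, with $y=s/b\ge1/2$,
$$\lambda(b)=q^{y^2/4}\le\omega^{2500y^2}\le\omega^{200+200y}\le(\omega/y)^{200}.$$

**Lemma 2:** Let $s$ be fine. Let $A\subset S$ be $s$-separated, with all errors on $A$ at most $a$, where $0<a\le s/8$. Put $\sigma=\nu\Delta\lambda(2a)$ and $V=\sum_{z\in A}e(z)$. Along any sequence of moves with inputs from $A$:

(i) A move with travel $\ell$ lowers the error of its input by $\ell$, and changes each other error on $A$ by at most the largest drag of that move. It lowers $V$ by an amount between $\ell/2$ and $3\ell/2$.

(ii) The largest drags of the moves sum to at most $\sigma$. All drags of all nodes sum to at most $\nu\sigma$.

(iii) The errors on $A$ stay at most $2a$. The weights converge, and the limit fits every point used infinitely often.

**Proof:** Distinct points of $A$ have distinct nearest nodes, so $|A|\le\min(n,|S|)\le\nu$. By (6), $\sigma\le a$. Put $\kappa=\sigma/(2a\nu)\le1/(2\nu)$.

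Suppose that the errors have so far stayed at most $2a$. By (5), the next move drags each node by at most $\kappa\ell$. Its winner stays within $2a$ of the input, so it is not nearest to any other point of $A$. This gives (i) for that move.

The total travel, including that move, is therefore at most twice the initial value of $V$, and so at most $2\nu a$. The largest drags sum to at most $2\nu a\kappa=\sigma$. Hence all errors remain at most $a+\sigma\le2a$, which closes the induction.

Since $\lambda(2a)\le\exp(-1)$, a node at lattice distance $\delta$ is dragged by at most $\kappa\ell\exp(1-\delta^2)$. Summing over the nodes gives the second part of (ii).

Every weight thus follows a path of finite length. The travels tend to zero, so the errors of the presented points do too. This proves (iii). ∎

**Lemma 3:** Let $Z$ be viable and let $s$ be fine. Let $A\subset S$ be nonempty and $s$-separated, with $|A|<n$. Let $x\in S$ satisfy $s\le\operatorname{dist}(x,A)\le2s$. If some map in $Z$ fits $A$, then some map in $Z$ fits $A\cup\{x\}$.

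**Proof:** Suppose not. All moves below are made within $Z$. First observe that the following situation is impossible.

> (∗) The point $x$ has error at most $2s$ and can be served within $Z$ by a node $i$, while every point of $A$ has a node other than $i$ within distance $s/10$.

Indeed, serving $x$ would drag those nodes by at most $\Delta\lambda(2s)\le s/40$. All errors on the $s$-separated set $A\cup\{x\}$ would then be at most $s/8$, and Lemma 2 would give a map in $Z$ that fits it.

Start from a map that fits $A$, and choose one node at each point of $A$. Let $c$ be a winner with which $x$ can be presented within $Z$. Since (∗) is impossible, $c$ is one of the chosen nodes. It sits at a point $z_1\in A$ nearest to $x$. We keep $c$ and $z_1$ fixed from now on.

Put $B=A\setminus\{z_1\}$ and $\delta_i=d(i,c)$, and define

$$
u_i=q^{\delta_i^2/20},\quad g_i=u_i^{100}=q^{5\delta_i^2}\quad(i\ne c),\qquad g_c=q^5,\qquad g=\min_ig_i.
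$$

Since $u_i\le\omega^{500\delta_i^2}$, we have

$$
u_i\le\frac{s}{10(1+\delta_i)},\qquad u_i<s^2/4,\qquad g_i\le u_i/2.\tag{7}
$$

A *ready state* is a map in $Z$, together with a *holder* $j(z)$ located exactly at each $z\in B$, such that

$$
|w_c-z_1|\le2s^2,\qquad |w_c-x|\le|z_1-x|,
$$

and such that $x$ can be presented within $Z$ with winner $c$. Nodes other than $c$ and the holders are *free*. There is at least one free node, since $|A|<n$. Our starting map is ready.

Define

$$
\Psi=\sum_{i\ne c}|w_i-x|+4\sum_{z\in B}g_{j(z)}.
$$

We construct a round of four stages that leads from any ready state to another and lowers $\Psi$ by at least $g$. Since $\Psi\ge0$, this is a contradiction. The labels "holder" and "free" stay fixed until the end of the round.

*Stage 1: present $x$ once, with winner $c$.*

The error lies in $[s/2,2s]$. Each node $i\ne c$ moves straight towards $x$ by a distance $t_i$. By (1) and (2),

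$$
100g_i\le\tfrac14s^2q^{4\delta_i^2}\le t_i\le2s\Delta\,q^{\delta_i^2/16}\le u_i/2.\tag{8}
$$

The outer inequalities use $q\le s^2/400$ and $q^{1/80}\le\omega$. Afterwards,

$$
|w_c-z_1|\le6s^2\le s/10,\qquad |w_c-x|\le|z_1-x|-s^2/4.
$$

By (7) and (8), every holder is within $s/10$ of its point and is further from $x$ than $c$ is. So no holder can win $x$. It follows that $c$ is the only node within $s/10$ of $z_1$, since a second such node would give (∗).

*Stage 2: present $z_1$ until $|w_c-z_1|\le s^2$.*

Nothing is done if this already holds. The winner is $c$ throughout. If any step is made, the final distance is at least $s^2/2$, so $w_c-z_1$ is multiplied by a factor of at least $1/12$. In either case, convexity of the norm gives

$$
|w_c-x|\le|z_1-x|-s^2/48.\tag{9}
$$

*Stage 3: as long as some $z\in B$ has error greater than $g$ and can be served within $Z$ by its holder, serve it in that way.*

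We bound the drags in Stages 2 and 3 together. Consider a step with winner $j$ and error

$$
0<b\le\frac{s}{10(1+\delta_j)}.\tag{10}
$$

Let $i\ne j$ and $\delta=d(i,j)\ge1$. The triangle inequality gives $\max(\delta_i,1)\le\delta(1+\delta_j)$, so

$$
\lambda(b)^{\delta^2}=q^{(s\delta/(2b))^2}\le q^{25\max(\delta_i,1)^2}\le g_i^2.
$$

By (6), the drag of $i$ is at most $b\Delta g_i\lambda(b)^{1/2}\le g_ib^2/\nu$. This is $g_i/\nu$ times the travel. The same ratio holds for a serving whose initial error satisfies (10).

All steps of Stage 2 satisfy (10). Suppose that all moves so far in Stages 2 and 3 satisfy (10) and have total travel at most $\nu$. Then

$$
\text{the total drag of each node } i \text{ in these stages is at most } g_i.\tag{11}
$$

Let $v_j$ be the travel so far in Stage 3 of the holder $j=j(z)$. That travel is always directed at $z$, so

$$
|w_j-z|+v_j\le t_j+g_j\le u_j.\tag{12}
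$$

By (7), the next serving satisfies (10). The total travel after it is at most $6s^2+\sum_{z\in B}u_{j(z)}\le\nu$. By induction, (11) and (12) hold throughout. Each serving has travel greater than $g$, so Stage 3 ends.

*Stage 4: serve the points of $B$ cyclically for ever, beginning with a point $z^*$ of largest error.*

If $B$ is empty, omit this stage and put $a=g$ and $\eta=0$. Otherwise let $a=\max(g,e(z^*))$ at the start of the stage. By (7) and (12), $a\le s/8$. Lemma 2 shows that the weights converge to a map in $Z$ that fits $B$.

Let $\ell_z$ be the travel in the first serving of $z$. That serving makes $e(z)$ zero. By Lemma 2(i) and (ii), all later servings of $z$ have total travel at most $\sigma=\nu\Delta\lambda(2a)$. Therefore, apart from the travels $\ell_z$, all nodes together move by at most

$$
\eta=2\nu\sigma
$$

in this stage. By (6) and $\nu\Delta\ge2$,

$$
2\nu\eta=4\nu^3\Delta\lambda(2a)\le32a^{200}\le a^{100}.\tag{13}
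$$

Throughout this stage, $c$ and the holders remain within $s/10+\eta$ of their own points, and the errors on $B$ are at most $s/4$. Hence each $z\in B$ can be won only by its own holder or by a free node.

*The new state is ready.*

Keep $j(z)$ as holder if it ends at $z$. Otherwise call $z$ *reassigned*, and choose a node at $z$ as its new holder. That node was free.

In Stages 3 and 4, the node $c$ moves by at most $g_c+\eta<s^2/48$. So $|w_c-z_1|\le2s^2$, and by (9), $c$ is strictly closer to $x$ than any point of $A$. No holder can win $x$, and a free winner within $Z$ would give (∗). By viability, $x$ can be presented within $Z$ with winner $c$.

*The potential falls.*

We charge each travel $\ell_z$ to the point $z$, whichever node performs it. There are three kinds of contribution.

1. A node $i$ that was free comes $t_i\ge100g_i$ closer to $x$ in Stage 1. It loses at most $g_i$ in Stages 2 and 3, and adds $4g_i$ to $\Psi$ if it becomes a holder. Including their uncharged movement in Stage 4, the free nodes together contribute at most $-95\sum_{i\text{ free}}g_i+\eta$.

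2. Suppose that $z$ keeps its holder. Both terms of that holder in $\Psi$ are unchanged, which already accounts for $\ell_z$ if the holder performed it. If a free node performed it, then the holder moved by at most $\eta$ in Stage 4 and ended at $z$, so $\ell_z\le\eta$. The contribution is at most $\eta$.

3. Suppose that $z$ is reassigned, with old holder $j$. By (12), $\ell_z\le t_j+g_j-v_j+\eta$. The contribution of $j$ and $\ell_z$ together is at most
$$
-t_j+g_j+v_j+\eta+\ell_z-4g_j\le-2g_j+2\eta.
$$

Since $|B|\le\nu-1$, the change in $\Psi$ is at most

$$
-95g-2\sum_{z\text{ reassigned}}g_{j(z)}+2\nu\eta,\tag{14}
$$

where $j(z)$ denotes the old holder.

If $a=g$, then $2\nu\eta\le g$ by (13).

If $a>g$, the stopping rule of Stage 3 implies that the first serving of $z^*$ was not performed by its holder. That holder began Stage 4 at distance at least $a>\eta$ from $z^*$ and moved by at most $\eta$, so $z^*$ is reassigned. By (12) and (13),
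$$2\nu\eta\le a^{100}\le u_{j(z^*)}^{100}=g_{j(z^*)}.$$

In both cases (14) is at most $-g$. ∎

**Lemma 4:** If $S$ is finite and well sampled, and $n\ge|S|$, then every viable set $Z$ contains a map that fits $S$.

**Proof:** Let $s$ be the scale in the sampling condition. List the $s$-clusters as $C_1,\dots,C_h$, with the exceptional small cluster, if there is one, last. Put $S_l=C_1\cup\dots\cup C_l$. We show by induction that some map in $Z$ fits $S_l$. The case $l=0$ is trivial.

Take a map that fits $S_{l-1}$ and serve a point of $C_l$. Each earlier cluster contains the weights of more than $N(s)$ distinct nodes. One of these is at lattice distance $\delta>2\beta\sqrt{\ln(8\Delta/s)}$ from the winner. The error is at most $1$, so by (5) this node is dragged by at most $\Delta\exp(-\delta^2/(4\beta^2))\le s/8$. By Lemma 2, some map in $Z$ fits a set $A$ consisting of one point from each of $C_1,\dots,C_l$. This set is $s$-separated.

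Suppose that some $y\in S_l$ is at distance at least $s$ from $A$. Follow a path from $A$ to $y$ within the cluster of $y$, with steps of length at most $s$. The first point of the path at distance at least $s$ from $A$ is at distance less than $2s$ from $A$. Add it to $A$ using Lemma 3, which applies because $|A|<|S|\le n$.

Repeat this until every point of $S_l$ is within $s$ of $A$. Lemma 3 at scale $s/2$ now lets us add any point of $S_l$ at distance at least $s/2$ from $A$, until none remains. Continue at scales $s/4,s/8,\dots$. Since $S_l$ is finite, eventually $A=S_l$. ∎

### Proof of Theorem 1

(a) Almost surely every point of $S$ is presented infinitely often, and its winner then moves by at least $e(x)^2/\Delta$. Any limit must therefore fit $S$, which requires $n\ge m$.

(b) Choose $s'$ fine for $r_0$ and small enough that $S$ is $s'$-separated. Let $U$ be the set of maps whose errors on $S$ are all less than $s'/8$, and let $\tau$ be the time at which $U$ is reached. Lemma 4 and repeated use of Lemma 1 give the tail bound. From time $\tau$ on, Lemma 2 applies with $A=S$ and gives the remaining claims.

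(c) Restart the clock at $\tau$, condition on the past, and rescale so that $r=1$. Write $e_x(t)$ for the error of $x$, and $V_t$ for the sum of the errors. By Lemma 2(i) and the Cauchy–Schwarz inequality,

$$
E[V_{t+1}\mid\text{past}]\le V_t-\tfrac12\sum_xp_xe_x(t)^2\le V_t-\gamma V_t^2,\qquad \gamma=\frac{\min_xp_x}{2m}.
$$

Jensen's inequality gives $EV_t\le1/(\gamma t)$. Apply Markov's inequality and the Borel–Cantelli lemma along the powers of two. Since $V_t$ is nonincreasing, almost surely $V_t\le t^{-1/2}$ for all large $t$.

The drags at time $t$ are then at most $\Delta\lambda(t^{-1/2})=\Delta\exp(-4\zeta t)$, where $\zeta=1/(16\beta^2)$. Let $I_x(t)$ indicate that the input at time $t$ is $x$. Then

$$
e_x(t+1)=e_x(t)-I_x(t)\,e_x(t)^2+O(\exp(-4\zeta t)).
$$

Suppose that $e_x(t)>\exp(-\zeta t)$ at arbitrarily large times. At such times $e_x(t+1)/e_x(t)=1-o(1)$, which eventually exceeds $\exp(-\zeta)$. So the inequality persists at all later times, and

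$$
\frac1{e_x(t+1)}-\frac1{e_x(t)}=(1+o(1))\,I_x(t)+O(\exp(-2\zeta t)).
$$

The strong law of large numbers gives (4). Otherwise $e_x(t)$ decays at least exponentially.

Finally, Lemma 2(i) gives $V_{t+1}\ge V_t-\frac32V_t^2$. If $V_0>0$, then $V_t$ stays positive and $V_{t+1}/V_t\to1$, so some $x$ satisfies (4). The $l$th presentation of that point has learning rate asymptotic to $1/l$, whence $\sum_t\epsilon(t)=\infty$. The sum $\sum_t\epsilon(t)^2$ is the total travel, which is finite. ∎

### Proof of Theorem 2

This is Lemma 2 with the scale $r$ restored. ∎

### Proof of Theorem 3

We show that every viable set $Z$ contains $S^n$. Lemma 1, applied to $U$ and to the members of a countable base that meet $S^n$, then gives both claims. Rescale so that $r=1$.

Choose a fine $s$ so small that $M$ contains $n$ points at least $2s$ apart. Serve any point of $M$. If $A\subset M$ is nonempty and $|A|<n$, then some point of $M$ is at distance at least $s$ from $A$. By connectedness, some point is at distance exactly $s$. Repeated use of Lemma 3 therefore gives a map in $Z$ whose weights are $n$ distinct points of $M$.

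Take such a map, and a path in $M$ from $w_i$ to a point $y$ that avoids the other weights. Let $\kappa>0$ be the distance from the path to those weights. For small $\rho<\kappa/2$, choose a shortest sequence $w_i=y_0,y_1,\dots,y_l=y$ of points on the path with consecutive distances at most $\rho$. By minimality, $y_0,y_2,y_4,\dots$ are more than $\rho$ apart, so $l=O(\rho^{-D})$.

Serve $y_1,\dots,y_l$ in turn. Node $i$ is the unique winner as long as the other nodes have moved by less than $\kappa/2$. By (5), each is dragged in total by at most $l\Delta\lambda(\rho)$, which tends to zero with $\rho$. Since $Z$ is closed, it contains the map with $w_i$ replaced by $y$ and all other weights unchanged.

By the assumption on $M$, we can thus move any node to any unoccupied point of $M$. Given $n$ distinct targets in $M$, first move the nodes to auxiliary points different from all current weights and all targets, and then move them to the targets. Tuples of distinct points of $M$ are dense in $S^n$, so $S^n\subset Z$. ∎

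### Proof of Theorem 4

(a) All neighbourhood factors are at least some $h_0>0$. Let $x,y\in S$ be at maximal distance, and put $f(z)=\langle z-x,y-x\rangle/|y-x|^2$. Then $0\le f\le1$ on $S$.

Suppose that the weights converge. As in Theorem 1(a), the limit fits $S$. Let $w_i\to x$ and $w_j\to y$. On input $z$, with neighbourhood factors $h_i$ and $h_j$, the difference $f(w_j)-f(w_i)$ changes by

$$
-\epsilon\,\big[h_j(1-f(z))+h_if(z)+o(1)\big]\le-\epsilon h_0/2
$$

at all late times. This difference tends to $1$. Hence $R_t=\sum_{u\ge t}\epsilon(u)$ is finite, and the difference at time $t$ is at least $1+h_0R_t/2$.

At late times the nodes nearest to $x$ and $y$ form such a pair. Therefore

$$
\max(\epsilon_x(t),\epsilon_y(t))\ge\kappa R_t,\qquad \kappa=\frac{h_0|x-y|}{4\Delta}.
$$

Fix an integer $l>2/\kappa$. By the conditional Borel–Cantelli lemma [11], almost surely there are infinitely many times $t$ at which the one of $x,y$ with the larger error is presented $l$ times in a row. The errors tend to zero, so for large $t$ these steps contribute at least $l\kappa R_t/2$ to $R_t$. This forces $R_t=0$, so the weights equal their limit at time $t$.

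(b) Let $a$ and $b$ be the smallest and largest weights, and let $\pi$ be the projection onto $[0.1,0.9]$. We show that the inequality $\pi(b)-\pi(a)\le0.1$ is preserved. It implies $b-a\le0.2$.

By symmetry, let the input be $0$. Since $r\le1$, we have $\epsilon\ge a$. If $a<0.1$, then all weights are at most $0.2$ and remain so, which preserves the inequality.

If $a\ge0.1$, every neighbourhood factor is at least $\exp(-1/25)\ge0.96$. The new extremes therefore satisfy

$$
b'-a'\le(1-0.96\epsilon)(b-a)+0.04\epsilon.
$$

This is at most $0.1$ if $b-a\le0.1$. Otherwise $b>0.9$, so $\epsilon\ge a\ge0.8$, and the right side is at most $0.232\cdot0.2+0.04<0.1$.

No limit can then fit $\{0,1\}$, so almost surely there is no limit. ∎

In the last example the neighbourhood covers the whole lattice. We expect, but have not proved, that enlarging the lattice always removes the obstruction.

**Conjecture:** Fix a finite set $S$, a rule satisfying (2), and $K$, $r_0$ and $k$. On every $k$-dimensional rectangular grid whose sides are long enough, the PLSOM converges almost surely from every initial state.
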